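\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\bw}{\overline{\omega}}
\newcommand{\tf}{\widetilde{f}}

\title[Exact minimax risk of the higher degree inexact model]{The Exact Minimax Risk of Convex Optimization with a Higher Degree Inexact Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inexact model, Inexact oracle, Intermediate gradient method, Error accumulation, Lower complexity bound, Adaptive method, Convex optimization.}

\begin{document}

\begin{abstract}
For a convex function with a $(\delta,L,q)$-model, Alkousa, Stonyakin, Gasnikov, Abdo and Alcheikh give the accelerated rate $O\left(N^{-2}+\delta N^{1-3q/2}\right)$, which tends to zero only for $q>2/3$. We find the smallest error that can be guaranteed with $N$ calls to such a model, uniformly in the dimension. The value is exact for all $N\geq1$, $\delta,L>0$ and $q\in[0,2)$. It is computed by a scalar recursion and attained by a method with one proximal step per call, and no deterministic or randomized method does better. For $q<1$ and initial distance $R$, its order is
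$LR^2N^{-2}+L^{\frac{1-q}{2-q}}\delta^{\frac1{2-q}}RN^{-1/2}+\delta R^qN^{-q/2}$.
Thus acceleration is possible without error accumulation for every degree, and the error vanishes for every $q>0$. The order cannot be improved even if all models are affine. We also construct an adaptive method that is optimal up to absolute constants for all $N$ at once and does not use $\delta$, $L$ or $q$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Large convex problems are usually solved by first-order methods, because their iterations are cheap. On a smooth objective, $N$ gradient steps give an error $O(1/N)$. The fast gradient method (FGM) gives $O(1/N^2)$ \cite{Nesterov1983}, which is optimal in high dimension \cite{NY}. When the information about the objective is inexact, the comparison is less clear, since acceleration amplifies errors.

Devolder, Glineur and Nesterov \cite{DGN} measured this effect with their $(\delta,L)$-oracle, for which the two rates become $O(1/N+\delta)$ and $O(1/N^2+N\delta)$. In \cite{GT,Stonyakin}, the affine function returned by the oracle was replaced by an arbitrary convex model. Nabou, Glineur and Necoara \cite{NGN} kept it affine but let the error at $x$ of the answer at $y$ be $\frac L2\|x-y\|^2+\delta\|x-y\|^q$, with $q\in[0,2)$.

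Alkousa, Stonyakin, Gasnikov, Abdo and Alcheikh \cite{Alkousa} combined both extensions in the $(\delta,L,q)$-model. With the normalization $\|x_0-x_*\|\leq R$, their Theorems 4.1 and 5.1 state the error bounds
\begin{equation}\label{eq:old}
\frac{LR^2}{N}+\frac{2\delta R^q}{N^{q/2}}
\qquad\text{and}\qquad
\frac{4LR^2}{(N+1)^2}+\frac{2^{q+1}\delta R^q}{N^{3q/2-1}}
\end{equation}
for the gradient method and the FGM, respectively. The first is not accelerated, and the second diverges for $q<2/3$.

For $q=0$, the intermediate gradient methods of \cite{DGNinter} balance speed against error accumulation. The universal version in \cite{KDG} adapts to H\"older smoothness, but takes the oracle error and the amount of acceleration as inputs. Variants for relative gradient errors are studied in \cite{Kornilov}. With exact oracles, the minimax risk is known exactly for smooth functions \cite{KimFessler,Drori} and for Lipschitz functions \cite{DroriTeboulle}. Recently, Zoll and Grimmer \cite{ZollGrimmer} studied inexactly smooth functions on $\mathbb R^n$ with a subgradient oracle. They obtained an exactly optimal method when subgradients have bounded variation, and optimized and universal methods in general. Their assumptions make the error bound a convex function of the distance that vanishes at zero. The function $\frac L2t^2+\delta t^q$ is not of this kind when $q<1$.

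In this paper, we replace \eqref{eq:old} by the best possible bound, constant included, for every value of the parameters.

\subsection{Contributions}
\begin{itemize}
\item We prove that the minimax risk for $N$ calls to a $(\delta,L,q)$-model equals a number $V_N$ given by a scalar recursion, and that Algorithm \ref{alg:opt} attains it (Theorems \ref{th:upper} and \ref{th:main}). The lower bound covers all randomized methods.

\item We evaluate $V_N$ (Theorem \ref{th:rates}). For $q<1$, up to absolute constants,
\begin{equation}\label{eq:new}
V_N\asymp\frac{LR^2}{N^2}+\frac{L^{\frac{1-q}{2-q}}\delta^{\frac{1}{2-q}}R}{\sqrt N}+\frac{\delta R^q}{N^{q/2}} .
\end{equation}
This can be smaller than both bounds \eqref{eq:old} by a power of $N$. Beyond an explicit threshold, $V_N$ equals $\frac{LR^2}{2N}+\frac{\delta R^q}{N^{q/2}}$. For $q\geq1$, we get $V_N\sim q^q\delta R^qN^{1-3q/2}$.

\item We show that the risk has the same order for affine models, that is, for the oracle of \cite{NGN} (Theorem \ref{th:affine}).

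\item We give a method whose only inputs are $x_0$ and $R$ and whose error after $128N$ calls is at most $23V_N$, for every $N$ (Theorem \ref{th:adaptive}). It finds the right amount of acceleration by backtracking on the momentum parameter.
\end{itemize}

Some of the orders above are accessible from earlier work. For affine models with known parameters, an upper bound of order \eqref{eq:new} follows from \cite{DGNinter} when $q=0$, and can be derived for $0<q<1$ by adding the reduction to degree zero in \cite{NGN}. For $q\geq1$, the order of the lower bound follows from the H\"older lower bounds in \cite{NY,GN}. To our knowledge, the exact risk, the coefficients attaining it, the matching lower bound for $0<q<1$ and the adaptive guarantee are new. Our proofs are self-contained.

\subsection{Paper Organization}
Sect.~\ref{sec:problem} states the problem. Sect.~\ref{sec:risk} defines the risk and the number $V_N$. The optimal method is analyzed in Sect.~\ref{sec:method}, and the lower bounds are proved in Sect.~\ref{sec:lower}. Sect.~\ref{sec:rates} turns $V_N$ into explicit rates. Sect.~\ref{sec:adaptive} presents the adaptive method, and Sect.~\ref{sec:conclusion} lists some open questions.

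\section{Problem Statement and Fundamentals}\label{sec:problem}

Let $Q\subset\mathbb R^n$ be convex and compact, and let $f:Q\to\mathbb R$ be convex and lower semicontinuous. We want to approximate
\begin{equation}\label{eq:problem}
f_*=\min_{x\in Q}f(x).
\end{equation}
We are given $x_0\in Q$ and $R>0$ with $\|x_0-x_*\|\leq R$ for some minimizer $x_*$. The norm is Euclidean. Throughout, $\delta,L>0$, $q\in[0,2)$, and
\[
\omega(t)=\frac L2t^2+\delta t^q\quad(t\geq0),\qquad s_N=\frac R{\sqrt N}.
\]
We use $0^0=1$, so $\omega(0)=\delta$ for $q=0$ and $\omega(0)=0$ otherwise.

\begin{definition}[\cite{Alkousa}]\label{def:model}
A $(\delta,L,q)$-model of $f$ assigns to each $y\in Q$ a convex lower semicontinuous function $m_y:Q\to\mathbb R$ such that
\begin{equation}\label{eq:model}
0\leq f(x)-m_y(x)\leq\omega(\|x-y\|),\quad\forall x\in Q.
\end{equation}
A call to the oracle at $y$ returns the whole function $m_y$.
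\end{definition}

In the notation of \cite{Alkousa}, $m_y(x)=f_{\delta,L,q}(y)+\psi_{\delta,L,q}(x,y)$. Semicontinuity only ensures that minima are attained. As in the statements of Theorems 4.1 and 5.1 there, our hypothesis is \eqref{eq:model}, and $f$ need not be smooth.

The function $\omega$ is increasing, $r\mapsto\omega(\sqrt r)$ is concave, and
\begin{equation}\label{eq:scale}
\omega(\lambda t)\leq\lambda^2\omega(t),\quad\forall\lambda\geq1,\ t\geq0.
\end{equation}
For $q<1$, the ratio $\omega(t)/t$ decreases on $(0,t_*]$ and increases on $[t_*,\infty)$. Its minimizer and minimum are
\begin{equation}\label{eq:tstar}
t_*=\left(\frac{2(1-q)\delta}{L}\right)^{\frac1{2-q}},\qquad
M=\frac{\omega(t_*)}{t_*}=\omega'(t_*)=c_qL^{\frac{1-q}{2-q}}\delta^{\frac1{2-q}},
\end{equation}
where $c_q=\min_{u>0}(u/2+u^{q-1})\in[\frac12,\frac32]$. For $q\geq1$ we set $t_*=0$.

\section{Minimax risk of the $(\delta,L,q)$-model: Definitions and Examples}\label{sec:risk}

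\begin{definition}
A method with $N$ calls knows $Q,x_0,R,\delta,L,q$ and $N$. It chooses $N$ queries in $Q$ and then an output $\widehat x\in Q$. Each is an arbitrary measurable function of a random seed and the previous answers. The minimax risk is
\[
\Risk_N=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\left[f(\widehat x)-f_*\right],
\]
where the supremum runs over all $n,Q,x_0,f$ and models as in Sect.~\ref{sec:problem}. We write $\Risk_N^{\mathrm{aff}}$ when every $m_y$ is required to be affine.
\end{definition}

We will show that the risk is the value of the following scalar problem.

\begin{definition}\label{def:chain}
A \emph{chain} consists of numbers $F_0\geq\dots\geq F_N>0$ and $d_1,\dots,d_N>0$ such that $\sum_kd_k^2\leq R^2$ and
\begin{equation}\label{eq:chain}
F_k\leq(1-\sigma)F_{k-1}+\omega(\sigma d_k),\quad\forall\sigma\in[0,1],\ k=1,\dots,N.
\end{equation}
We denote by $V_N$ the supremum of $F_N$ over all chains.
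\end{definition}

In the lower bound, $F_k$ will be the error left after $k$ calls, and $d_k$ the length of the component of $x_*-x_0$ revealed by call $k$. We will compare $V_N$ with
\begin{equation}\label{eq:E}
E_N=\min_{1\leq K\leq N}K\omega\left(\frac{s_N}{K}\right)
=\min_{1\leq K\leq N}\left\{\frac{LR^2}{2KN}+\frac{K^{1-q}\delta R^q}{N^{q/2}}\right\},
\end{equation}
where $K$ is real. Note that $E_1=\omega(R)$ and $E_N\geq\omega(0)$.

\begin{lemma}\label{lem:E}
For integers $1\leq T\leq N$, we have $E_N\leq E_T\leq(N/T)^2E_N$. Moreover,
\begin{equation}\label{eq:minorant}
\omega(\sigma s_N)\geq E_N\min\{N\sigma^2,\sigma,1\},\quad\forall\sigma\geq0.
\end{equation}
\end{lemma}

\begin{proof}
As $N$ grows, $s_N$ decreases and the range of $K$ expands, so $E_N\leq E_T$. Let $K$ attain $E_N$ and put $K'=\min\{K,T\}$. Then $K/K'\leq N/T$, and \eqref{eq:scale} gives
\[
E_T\leq K'\omega(s_T/K')\leq\frac K{K'}\cdot\frac NT\,E_N\leq\frac{N^2}{T^2}E_N .
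\]
For $\sigma\in[1/N,1]$, inequality \eqref{eq:minorant} follows by taking $K=1/\sigma$ in \eqref{eq:E}. It extends to $\sigma<1/N$ by \eqref{eq:scale}, and to $\sigma>1$ by monotonicity.
\end{proof}

In the next three examples $d_k=s_N$ for all $k$. Condition \eqref{eq:chain} then reads
$\sigma F_{k-1}-\omega(\sigma s_N)\leq F_{k-1}-F_k$.

\begin{example}\label{ex:linear}(\textit{Any degree}).
Let $F_k=E_N\left(1-\frac k{4N}\right)$. By \eqref{eq:minorant}, for $\sigma\in[0,1]$,
\[
\sigma F_{k-1}-\omega(\sigma s_N)\leq E_N\max\{\sigma-N\sigma^2,0\}\leq\frac{E_N}{4N}.
\]
So this is a chain, and $V_N\geq\frac34E_N$.
\end{example}

\begin{example}\label{ex:const}(\textit{Degree $q<1$}).
Since $\omega(t)\geq Mt$, the constant sequence $F_k=Ms_N$ is a chain. Hence $V_N\geq MR/\sqrt N$.
\end{example}

\begin{example}\label{ex:power}(\textit{Degree $q\geq1$}).
Let $b_0=2$, $b_k=b_{k-1}^2/(b_{k-1}-1)$ and $F_k=q^q\delta s_N^qb_k^{1-q}$. Write $b=b_{k-1}$. The concave function $\sigma\mapsto\sigma F_{k-1}-\delta s_N^q\sigma^q$ on $[0,\infty)$ is stationary at $\sigma=q/b$, so its maximum is $(q-1)F_{k-1}/b$. By Bernoulli's inequality,
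\[
F_k=(1-1/b)^{q-1}F_{k-1}\leq F_{k-1}-(q-1)F_{k-1}/b .
\]
So this is a chain. From $b_k=b_{k-1}+1+1/(b_{k-1}-1)$ we get $b_N/N\to1$. Hence $V_N\geq(1-o(1))\,q^q\delta R^qN^{1-3q/2}$.
\end{example}

\section{Optimal intermediate gradient method with $(\delta,L,q)$-model}\label{sec:method}

Algorithm \ref{alg:opt} is a model version of the intermediate scheme of \cite{DGNinter,KDG}. The choice $\tau_k=a_k/A_k$ gives the iteration of the FGM, and $\tau_k=1$ gives the gradient method with averaging. Our task is to choose the coefficients.

\begin{algorithm}[H]
\caption{Intermediate gradient method with $(\delta,L,q)$-model.}\label{alg:opt}
\textbf{Inputs:} $x_0\in Q$, numbers $a_k>0$ and $\tau_k\in[a_k/A_k,1]$ for $k=1,\dots,N$, where $A_0=0$ and $A_k=A_{k-1}+a_k$.
\begin{algorithmic}[1]
\STATE $u_0:=x_0$.
\FOR{$k=1,\dots,N$}
\STATE $y_k:=(1-\tau_k)x_{k-1}+\tau_ku_{k-1}$.
\STATE $u_k:=\arg\min_{x\in Q}\left\{a_km_{y_k}(x)+\frac12\|x-u_{k-1}\|^2\right\}$.
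\STATE $x_k:=(A_{k-1}x_{k-1}+a_ku_k)/A_k$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} $x_N$.
\end{algorithm}

\subsection{Choice of the coefficients}\label{sub:coef}
We construct the coefficients together with a chain.

\emph{Case A: $s_N\leq t_*$.} For all $k$, set
\begin{equation}\label{eq:caseA}
d_k=s_N,\qquad F_k=\omega(s_N),\qquad a_k=s_N/\omega'(s_N),\qquad\tau_k=1 .
\end{equation}

\emph{Case B: $s_N>t_*$.} For $q\geq1$, let $\bw=\omega$. For $q<1$, let $\bw(t)=Mt$ on $[0,t_*]$ and $\bw(t)=\omega(t)$ on $[t_*,\infty)$; on the latter interval $\omega''\geq L(1-q/2)>0$. In both cases $\bw$ is convex and continuously differentiable, $\bw\leq\omega$, $\bw(0)=0$, and $\bw'>0$ on $(0,\infty)$.

Take a positive number $d_1\geq t_*$, and put $F_0=d_1\bw'(d_1)$ and $A_0=0$. For $k=1,\dots,N$, let $d_k$ be the positive root of
\begin{equation}\label{eq:root}
d\;\bw'\!\left(\frac{d^3}{A_{k-1}F_{k-1}+d^2}\right)=F_{k-1},
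\end{equation}
and set
\begin{equation}\label{eq:rec}
\begin{gathered}
a_k=\frac{d_k^2}{F_{k-1}},\qquad A_k=A_{k-1}+a_k,\qquad\sigma_k=\frac{a_k}{A_k},\\
\tau_k=\max\left\{\sigma_k,\frac{t_*}{d_k}\right\},\qquad F_k=(1-\sigma_k)F_{k-1}+\bw(\sigma_kd_k).
\end{gathered}
\end{equation}
For $k=1$ the root is the given $d_1$. Finally, choose $d_1$ so that $\sum_kd_k^2=R^2$. This can be done by bisection, without calling the oracle.

\begin{lemma}\label{lem:coef}
The construction is well defined. In both cases it gives a chain with $\sum_kd_k^2=R^2$, and coefficients with $a_k/A_k\leq\tau_k\leq1$ and
\begin{equation}\label{eq:cert}
a_k\omega'(\tau_kd_k)=d_k,\qquad A_kF_k=A_{k-1}F_{k-1}+\frac{a_k}{\tau_k}\omega(\tau_kd_k).
\end{equation}
\end{lemma}

\begin{proof}
In Case A, $\omega(t)/t$ decreases on $(0,s_N]$. Hence $\omega(\sigma s_N)\geq\sigma\omega(s_N)$ for $\sigma\in[0,1]$, which is \eqref{eq:chain}. The other claims follow directly from \eqref{eq:caseA}.

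Consider Case B. The left side of \eqref{eq:root} is continuous and strictly increasing in $d$, with range $(0,\infty)$. By induction, the roots exist and are unique, $F_k>0$, and all quantities depend continuously on $d_1$. Equation \eqref{eq:root} says that
\begin{equation}\label{eq:stat}
d_k\bw'(\sigma_kd_k)=F_{k-1}.
\end{equation}
Therefore $\sigma_k$ minimizes the convex function $\sigma\mapsto(1-\sigma)F_{k-1}+\bw(\sigma d_k)$, and the minimum is $F_k$. As $\bw\leq\omega$, we obtain \eqref{eq:chain}. Taking $\sigma=0$ gives $F_k\leq F_{k-1}$.

Next we check that $\tau_k\leq1$, which is clear for $q\geq1$. For $q<1$ we have $F_0\geq Mt_*$. Suppose that $F_{k-1}\geq Mt_*$. The left side of \eqref{eq:root} equals $Mt_*$ at $d=t_*$, so $d_k\geq t_*$. Then $F_k\geq(1-\sigma_k)Mt_*+M\sigma_kd_k\geq Mt_*$. By induction, $d_k\geq t_*$, and so $\tau_k\leq1$, for all $k$.

We also have
\[
\omega'(\tau_kd_k)=\bw'(\sigma_kd_k),\qquad\frac{a_k}{\tau_k}\omega(\tau_kd_k)=A_k\bw(\sigma_kd_k).
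\]
Indeed, if $\sigma_kd_k\geq t_*$, then $\tau_k=\sigma_k$ and both identities are immediate. Otherwise $\tau_kd_k=t_*$, both sides of the first equal $M$, and both sides of the second equal $Ma_kd_k$. Together with \eqref{eq:rec} and \eqref{eq:stat}, these identities give \eqref{eq:cert}.

It remains to find $d_1$. For $d_1=R$ we have $\sum_kd_k^2\geq R^2$, so by continuity it suffices to find a value with a sum below $R^2$. If $q<1$, the value $d_1=t_*$ gives $d_k=t_*$ and $F_k=Mt_*$ for all $k$, and $Nt_*^2<R^2$. If $q\geq1$, let $d_k$ be the largest of $d_1,\dots,d_N$. Since the $F_j$ do not increase, $a_j\leq a_k$ for $j\leq k$, so $\sigma_k\geq1/N$. By \eqref{eq:stat},
\[
\frac{d_k}N\,\bw'\!\left(\frac{d_k}N\right)\leq F_{k-1}\leq F_0=d_1\bw'(d_1).
\]
Thus $d_k\leq Nd_1$, and the sum tends to zero with $d_1$.
\end{proof}

We denote by $F_N^*$ the last term of the chain just constructed.

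\subsection{Convergence}

\begin{theorem}\label{th:upper}
Let $f$ have a $(\delta,L,q)$-model. With the coefficients of Subsect.~\ref{sub:coef}, Algorithm \ref{alg:opt} makes $N$ calls and returns a point with
\[
f(x_N)-f_*\leq F_N^*.
\]
\end{theorem}

\begin{proof}
Put $B_k=a_k/\tau_k\in[a_k,A_k]$, $r_k=\|u_k-u_{k-1}\|$ and $z_k=(1-\tau_k)x_{k-1}+\tau_ku_k$. Then $\|z_k-y_k\|=\tau_kr_k$. By \eqref{eq:model} and the convexity of $m_{y_k}$,
\[
f(z_k)\leq(1-\tau_k)f(x_{k-1})+\tau_km_{y_k}(u_k)+\omega(\tau_kr_k).
\]
Since $A_kx_k=(A_k-B_k)x_{k-1}+B_kz_k$, the convexity of $f$ gives
\[
A_kf(x_k)\leq A_{k-1}f(x_{k-1})+a_km_{y_k}(u_k)+B_k\omega(\tau_kr_k).
\]
The function minimized by $u_k$ is $1$-strongly convex, and $m_{y_k}(x_*)\leq f_*$. Hence
\[
a_km_{y_k}(u_k)+\tfrac12r_k^2\leq a_kf_*+\tfrac12\|u_{k-1}-x_*\|^2-\tfrac12\|u_k-x_*\|^2 .
\]
Adding the last two inequalities and summing over $k$, we get
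\[
A_N\left(f(x_N)-f_*\right)\leq\frac{R^2}2+\sum_{k=1}^N\left(B_k\omega(\tau_kr_k)-\frac{r_k^2}2\right).
\]
The function $\rho\mapsto B_k\omega(\tau_k\sqrt\rho)-\rho/2$ is concave on $[0,\infty)$. By the first identity in \eqref{eq:cert}, it is stationary at $\rho=d_k^2$. So replacing $r_k$ by $d_k$ can only increase the right side. Using $\sum_kd_k^2=R^2$ and the second identity in \eqref{eq:cert}, we conclude that
\[
A_N\left(f(x_N)-f_*\right)\leq\sum_{k=1}^NB_k\omega(\tau_kd_k)=A_NF_N^*.\qedhere
\]
\end{proof}

\section{Lower bounds for the $(\delta,L,q)$-model}\label{sec:lower}

Our hard functions are maxima of affine pieces that are revealed one at a time, as in \cite{NY}. The pieces are hidden at random, a standard device against randomized methods (see \cite{WS}). Exactness comes from taking their heights and slopes from a chain.

Let $d_1,\dots,d_{N+1}>0$ satisfy $\sum_kd_k^2=R^2$, and let $p\geq1$ be an integer. We take $x_0=0$ and
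\begin{equation}\label{eq:Q}
Q=\Big\{x\in\mathbb R^{(N+1)\times p}:\ x\geq0,\ \ \sum_{i=1}^px_{k,i}\leq d_k\ \text{ for all }k\Big\}.
\end{equation}
The problems are indexed by $I=(i_1,\dots,i_{N+1})\in\{1,\dots,p\}^{N+1}$. Put
\[
\xi_k(x)=x_{k,i_k}/d_k\in[0,1].
\]
Let $x^I$ be the point of $Q$ at which all $\xi_k$ equal $1$. Then $\|x^I\|=R$.

\begin{lemma}\label{lem:hide}
Let $\eta\in(0,1)$. Suppose that an oracle is given for each $I$, with the following property:
\begin{itemize}
\item[(H)] if $k\leq N$ and $\xi_k(y)\leq\eta$, then changing $i_{k+1},\dots,i_{N+1}$ does not change the answer at $y$.
\end{itemize}
Then for every method with $N$ calls there is an $I$ for which
\[
\mathbb P\left(\xi_{N+1}(\widehat x)\leq\eta\right)\geq1-\frac{N+1}{\eta p}.
\]
\end{lemma}

\begin{proof}
Fix the seed. Let $y_1(J),\dots,y_N(J)$ be the queries and $y_{N+1}(J)$ the output on problem $J$. Draw $I$ uniformly, and put $I^k=(i_1,\dots,i_{k-1},1,\dots,1)$ and $w_k=y_k(I^k)$. The point $w_k\in Q$ is independent of $i_k$, so $\mathbb E\,\xi_k(w_k)\leq1/p$. By Markov's inequality, with probability at least $1-(N+1)/(\eta p)$ we have $\xi_k(w_k)\leq\eta$ for all $k\leq N+1$.

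Fix such an $I$. We show by induction on $k$ that $y_k(J)=w_k$ whenever $J$ agrees with $I$ in the first $k-1$ entries. For $j<k$, the $j$th query equals $w_j$ on both $J$ and $I^k$, by the induction hypothesis. Both agree with $I$ in the first $j$ entries, so by (H) the answers at $w_j$ coincide. Hence $y_k(J)=y_k(I^k)=w_k$.

Taking $J=I$ gives $\widehat x=w_{N+1}$, and so $\xi_{N+1}(\widehat x)\leq\eta$. Averaging over the seed proves the bound for a uniform $I$, and hence for some fixed $I$.
\end{proof}

\subsection{General models}
We can now prove the main result.

\begin{theorem}\label{th:main}
For all $N\geq1$, $\delta,L,R>0$ and $q\in[0,2)$,
\[
\Risk_N=V_N=F_N^*.
\]
In particular, Algorithm \ref{alg:opt} with the coefficients of Subsect.~\ref{sub:coef} is exactly minimax optimal among all deterministic and randomized methods.
\end{theorem}

\begin{proof}
Theorem \ref{th:upper} and Lemma \ref{lem:coef} give $\Risk_N\leq F_N^*\leq V_N$. It remains to show that $\Risk_N\geq F_N$ for every chain.

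By \eqref{eq:scale}, the numbers $\lambda^2F_k$ and $\lambda d_k$ also form a chain for each $\lambda\in(0,1)$. Since we can let $\lambda\to1$, we may assume that $\sum_{k\leq N}d_k^2<R^2$. Choose $d_{N+1}>0$ so that $\sum_{k\leq N+1}d_k^2=R^2$, and take $Q$ from \eqref{eq:Q}. For $\eta\in(0,1)$ and $\gamma=1/(1+\eta)$, define
\[
\ell_k(x)=\gamma^kF_{k-1}\left(1+\eta-\xi_k(x)\right),\qquad f(x)=\max_{1\leq k\leq N+1}\ell_k(x).
\]
Given $y\in Q$, let $k$ be the smallest index with $\xi_k(y)\leq\eta$, or $k=N+1$ if there is none. The oracle returns
\[
m_y=\max_{j\leq k}\ell_j .
\]
Property (H) holds, and $m_y$ is a convex minorant of $f$.

We verify the upper inequality in \eqref{eq:model}. If $k=N+1$, then $m_y=f$. Otherwise, take $x\in Q$ and put $\sigma=\max\{\xi_k(x)-\eta,0\}\in[0,1]$. Since $\xi_k(y)\leq\eta$, we have $\|x-y\|\geq\sigma d_k$. Also,
\[
\ell_k(x)\geq\gamma^k(1-\sigma)F_{k-1},\qquad
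\ell_j(x)\leq\gamma^{j-1}F_{j-1}\leq\gamma^kF_k\quad\text{for }j>k .
\]
Therefore, by \eqref{eq:chain}, for every $j>k$,
\[
\ell_j(x)-m_y(x)\leq\gamma^k\left(F_k-(1-\sigma)F_{k-1}\right)\leq\omega(\sigma d_k)\leq\omega(\|x-y\|).
\]
So $m_y$ is a $(\delta,L,q)$-model of $f$.

The point $x^I$ minimizes every $\ell_k$ on $Q$. Hence it minimizes $f$, and $f_*\leq\eta F_0$. On the other hand, $\xi_{N+1}(\widehat x)\leq\eta$ implies $f(\widehat x)\geq\gamma^{N+1}F_N$. For small $\eta$ and large $p$, Lemma \ref{lem:hide} yields
\[
\Risk_N\geq\left(1-\frac{N+1}{\eta p}\right)\left(\gamma^{N+1}F_N-\eta F_0\right).
\]
Letting $p\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
In this construction $m_y(y)=f(y)$, because $\sigma=0$ at $x=y$ and $F_k\leq F_{k-1}$. So exact function values do not reduce the risk, even when $q=0$.
\end{remark}

\subsection{Affine models}
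The models above are piecewise affine. Smoothing the maximum, in the spirit of \cite{GN}, gives a bound for the oracle of \cite{NGN}.

\begin{theorem}\label{th:affine}
For all $N\geq1$, we have $\Risk_N^{\mathrm{aff}}\geq\frac14E_{N+1}$. This holds already for differentiable $f$ with $m_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$.
\end{theorem}

\begin{proof}
Take $d_k=s_{N+1}$ in \eqref{eq:Q}, and $\eta=\frac1{4(N+1)}$. Let $\Sigma$ be the probability simplex in $\mathbb R^{N+1}$, and define
\[
h(v)=\max_{\pi\in\Sigma}\left\{\langle\pi,v\rangle-\frac\eta2\|\pi\|^2\right\},\qquad
f(x)=\frac{E_{N+1}}2\,h(\ell(x)),
\]
where $\ell(x)$ has components $\ell_k(x)=1-\xi_k(x)-2\eta k$. The function $h$ is convex. Its gradient is the maximizer $\pi(v)$, which is the projection of $v/\eta$ onto $\Sigma$. Thus $\nabla h$ is $\eta^{-1}$-Lipschitz, and $h$ is $1$-Lipschitz in $\|\cdot\|_\infty$ and nondecreasing in each variable.

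Let $x,y\in Q$ and $\sigma=\|x-y\|/s_{N+1}$. Then $\|\ell(x)-\ell(y)\|\leq\sigma$ and $\|\ell(x)-\ell(y)\|_\infty\leq\min\{\sigma,1\}$. By these properties and \eqref{eq:minorant},
\[
0\leq f(x)-m_y(x)\leq\frac{E_{N+1}}2\min\left\{\frac{\sigma^2}{2\eta},\,2\sigma,\,2\right\}\leq\omega(\|x-y\|).
\]

Next we check (H). The projection has the form $\pi_j(v)=\max\{v_j-\theta,0\}/\eta$ for some $\theta$, and $\pi_k(v)\leq1$ forces $\theta\geq v_k-\eta$ for all $k$. If $\xi_k(y)\leq\eta$, then $\ell_j(y)\leq\ell_k(y)-\eta$ for all $j>k$, so $\pi_j(\ell(y))=0$ for these $j$. Hence $\pi(\ell(y))$ is the unique maximizer over the vectors in $\Sigma$ supported on the first $k$ coordinates. It follows that $f(y)$ and $\nabla f(y)$ do not depend on $i_{k+1},\dots,i_{N+1}$.

By monotonicity, $x^I$ minimizes $f$, and $h(\ell(x^I))\leq-2\eta$. If $\xi_{N+1}(\widehat x)\leq\eta$, then
\[
h(\ell(\widehat x))\geq\ell_{N+1}(\widehat x)-\frac\eta2\geq\frac12-\frac{3\eta}2,
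\]
so $f(\widehat x)-f_*\geq\frac14E_{N+1}$. Now apply Lemma \ref{lem:hide} and let $p\to\infty$.
\end{proof}

\section{Optimal convergence rates with $(\delta,L,q)$-model}\label{sec:rates}

\begin{theorem}\label{th:rates}
The minimax risk $V_N$ has the following properties.
\begin{enumerate}
\item[(i)] For all $q\in[0,2)$, we have $\frac34E_N\leq V_N\leq4E_N$, and
\begin{equation}\label{eq:half}
V_N\leq\min\left\{\frac{LR^2}{2N}+\frac{\delta R^q}{N^{q/2}},\ \ \frac{2LR^2}{(N+1)^2}+\frac{2^q\delta R^q}{N^{3q/2-1}}\right\}.
\end{equation}
\item[(ii)] If $q<1$, then $\frac38S_N\leq V_N\leq4S_N$, where $M$ is given by \eqref{eq:tstar} and
\[
S_N=\frac{LR^2}{2N^2}+\frac{MR}{\sqrt N}+\frac{\delta R^q}{N^{q/2}}.
\]
\item[(iii)] If $q<1$ and $(2R/t_*)^{2/3}\leq N\leq(R/t_*)^2$, then
\[
\frac{MR}{\sqrt N}\leq V_N\leq\left(1-\frac R{t_*N^{3/2}}\right)^{-1}\frac{MR}{\sqrt N}.
\]
\item[(iv)] If $q<1$ and $N\geq(R/t_*)^2$, then $V_N=\dfrac{LR^2}{2N}+\dfrac{\delta R^q}{N^{q/2}}$.
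\item[(v)] If $q\geq1$ and $\delta,L,R$ are fixed, then $V_N\sim q^q\delta R^qN^{1-3q/2}$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $s=s_N$. Take any chain and any admissible inputs $a_k,\tau_k$ of Algorithm \ref{alg:opt}, and put $B_k=a_k/\tau_k\leq A_k$. Multiply \eqref{eq:chain} at $\sigma=\tau_k$ by $B_k$, and add $(A_k-B_k)F_k\leq(A_k-B_k)F_{k-1}$. This gives $A_kF_k\leq A_{k-1}F_{k-1}+B_k\omega(\tau_kd_k)$, and hence
\begin{equation}\label{eq:weak}
A_NF_N\leq\sum_{k=1}^NB_k\omega(\tau_kd_k).
\end{equation}

For $1\leq K\leq\frac{N+1}2$, we use a switching rule as in \cite{DGNinter}: $a_k=\min\{\frac{k+1}2,K\}$ and $\tau_k=1/a_k$. It is admissible, because $a_1=1$ and $a_k^2-a_{k-1}^2\leq a_k$ imply $a_k^2\leq A_k$. By \eqref{eq:scale}, $B_k\omega(\tau_kd_k)\leq K^2\omega(d_k/K)$. Jensen's inequality for $r\mapsto\omega(\sqrt r)$ now turns \eqref{eq:weak} into
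\begin{equation}\label{eq:K}
V_N\leq\frac{NK^2}{A_N}\,\omega(s/K).
\end{equation}
Since $a_k\geq K\frac{k+1}{N+1}$ and $\sum_k(K-a_k)\leq\int_0^{2K}(K-t/2)\,dt$, we have
\begin{equation}\label{eq:A}
A_N\geq\frac{KN(N+3)}{2(N+1)}\geq\frac{K(N+1)}2
\qquad\text{and}\qquad A_N\geq NK-K^2.
\end{equation}

(i) The lower bound is Example \ref{ex:linear}. By \eqref{eq:K} and \eqref{eq:A}, $V_N\leq2K\omega(s/K)$ for $1\leq K\leq\frac{N+1}2$. For $\frac{N+1}2<K\leq N$, apply this to $K'=\frac{N+1}2\geq\frac K2$, and note that $K'\omega(s/K')\leq2K\omega(s/K)$ by \eqref{eq:scale}. Thus $V_N\leq4E_N$. The choice $K=1$ has $A_N=N$ and gives $V_N\leq\omega(s)$. The choice $K=\frac{N+1}2$ gives $V_N\leq N\omega\left(\frac{2s}{N+1}\right)$. These imply \eqref{eq:half}.

(ii) We have $E_N=s\min\{Lt/2+\delta t^{q-1}:\ s/N\leq t\leq s\}$. Hence $E_N\geq Ms$ and $E_N\geq Ls^2/(2N)+\delta s^q$, so $E_N\geq S_N/2$. Let $t$ be the point of $[s/N,s]$ nearest to $t_*$. Then $t\leq\max\{t_*,s/N\}$ and $t\geq\min\{t_*,s\}$, so
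\[
\frac{Lt}2+\delta t^{q-1}\leq\frac{Ls}{2N}+M+\delta s^{q-1}.
\]
Thus $E_N\leq S_N$, and (i) applies.

(iii) The lower bound is Example \ref{ex:const}. For the upper bound, take $K=s/t_*\in[1,N/2]$ in \eqref{eq:K} and use the second estimate in \eqref{eq:A}.

(iv) This is Case A of Subsect.~\ref{sub:coef}, so $V_N=F_N^*=\omega(s)$ by Theorem \ref{th:main}.

(v) In \eqref{eq:weak}, take $A_k=k^q$ and $\tau_k=a_k/A_k\leq q/k$, so that $B_k=k^q$. Since $\sum_kd_k^q\leq Ns^q$, we obtain
\[
V_N\leq\frac{q^2LR^2}{2N^q}+\frac{q^q\delta R^q}{N^{3q/2-1}}.
\]
The first term is of lower order because $q<2$. Example \ref{ex:power} gives the matching lower bound.
\end{proof}

\begin{remark}
By \eqref{eq:half}, $V_N$ is at most half of either bound in \eqref{eq:old}. For $q<1$ the gain can be a power of $N$. For example, let $q=1/2$, $L=R=1$ and $\delta=N^{-3/2}$. The bounds \eqref{eq:old} have orders $N^{-1}$ and $N^{-5/4}$, and stopping the FGM at the best earlier iteration gives $N^{-4/3}$. By (ii), $V_N\asymp N^{-3/2}$.
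\end{remark}

\begin{remark}
For $q<1$ there are three regimes, according to the minimizer $K$ in \eqref{eq:E}. Up to $N=(R/t_*)^{2/3}$ we have $K=N$, and full acceleration has the optimal order. From there to $N=(R/t_*)^2$, the risk has order $MR/\sqrt N$. Beyond that point, the averaged gradient method with step $s_N/\omega'(s_N)$ is exactly optimal.
\end{remark}

\begin{remark}
Theorem \ref{th:affine}, Lemma \ref{lem:E} and part (i) give $\frac1{64}V_N\leq\Risk_N^{\mathrm{aff}}\leq V_N$. So all the orders above are also optimal for the degree $q$ oracle of \cite{NGN}.
\end{remark}

\section{Adaptive intermediate gradient method with $(\delta,L,q)$-model}\label{sec:adaptive}

The optimal coefficients depend on $\delta,L,q$ and $N$. Algorithm \ref{alg:adapt} needs none of these. It uses the observed values $\tf(y)=m_y(y)$, which by \eqref{eq:model} satisfy
\begin{equation}\label{eq:values}
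\tf(y)\leq f(y)\leq\tf(y)+\omega(0).
\end{equation}

The method works in stages that try to halve a bound $\Delta$ on the gap, as level methods do \cite{Lan}. Its acceptance test has a slack proportional to $\tau$, as in Nesterov's universal method \cite{Nesterov2015}. The difference is that the proximal coefficient stays fixed during a stage, and a rejected trial changes only the momentum parameter $\tau$.

\begin{algorithm}[H]
\caption{Adaptive intermediate gradient method with $(\delta,L,q)$-model.}\label{alg:adapt}
\textbf{Inputs:} $x_0\in Q$ and $R>0$ with $\|x_0-x_*\|\leq R$.
\begin{algorithmic}[1]
\STATE Let $x$ minimize $m_{x_0}$ over $\{v\in Q:\|v-x_0\|\leq R\}$.
\STATE Set $\Delta:=\tf(x)-m_{x_0}(x)$ and $T:=1$. If $\Delta\leq0$, stop.
\LOOP
\STATE Start a stage: $u:=x_0$, $\tau:=1$, $j:=0$, $H:=T\Delta/(4R^2)$.
\WHILE{$j<3T$ and $\tau\geq1/T$}
\STATE $y:=(1-\tau)x+\tau u$.
\STATE $v:=\arg\min_{w\in Q}\left\{m_y(w)+\frac H2\|w-u\|^2\right\}$ and $z:=(1-\tau)x+\tau v$.
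\IF{$\tf(z)\leq(1-\tau)\tf(x)+\tau\left(m_y(v)+\frac H2\|v-u\|^2+\frac\Delta4\right)$}
\STATE Accept: $u:=v$ and $j:=j+1$. If $\tf(z)<\tf(x)$, set $x:=z$.
\ELSE
\STATE Reject: $\tau:=\tau/2$.
\ENDIF
\ENDWHILE
\STATE If $j=3T$ (success), set $\Delta:=\Delta/2$. Otherwise (failure), set $T:=2T$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:adaptive}
Let $f$ have a $(\delta,L,q)$-model. Throughout Algorithm \ref{alg:adapt}, we have $f(x)-f_*\leq\Delta+\omega(0)$. For every $N\geq1$, once the method has made $128N$ calls or has stopped,
\[
f(x)-f_*\leq17E_N\leq23V_N .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $\tf(x)-f_*\leq\Delta$ at all times.} This holds initially, since $m_{x_0}(x)\leq m_{x_0}(x_*)\leq f_*$. The value $\tf(x)$ never increases, so only successful stages need checking. Let $g$ and $g'\leq g$ be the values of $\tf(x)-f_*$ before and after an accepted trial. By strong convexity,
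\[
m_y(v)+\frac H2\|v-u\|^2\leq f_*+D,\qquad D=\frac H2\left(\|u-x_*\|^2-\|v-x_*\|^2\right).
\]
The test therefore gives $g'\leq(1-\tau)g+\tau(D+\Delta/4)$. Since $g\geq g'$ and $\tau\geq1/T$, it follows that
\[
g\leq T(g-g')+D+\Delta/4 .
\]
We sum over the $3T$ accepted trials. The terms $D$ telescope to at most $HR^2/2=T\Delta/8$. If $\bar g$ is the final value of $\tf(x)-f_*$, we get
\[
3T\bar g\leq T(\Delta-\bar g)+\frac{T\Delta}8+\frac{3T\Delta}4 .
\]
Hence $\bar g\leq\frac{15}{32}\Delta\leq\frac\Delta2$. With \eqref{eq:values}, this proves the first claim.

\emph{Step 2: a stage with $\Delta\geq16E_T$ succeeds.} Let $K\in[1,T]$ attain $E_T$. Let $\tau$ be the power of $1/2$ in $[1/K,2/K)$, so that $1/T\leq\tau\leq1$. By \eqref{eq:scale},
\[
\omega(\tau s_T)\leq\tau^2K^2\omega(s_T/K)\leq2\tau E_T\leq\tau\Delta/8 .
\]
Consider any trial with this $\tau$, and put $r=\|v-u\|$. By \eqref{eq:model}, \eqref{eq:values} and the convexity of $m_y$,
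\[
\tf(z)\leq(1-\tau)\tf(x)+\tau m_y(v)+\omega(0)+\omega(\tau r).
\]
By monotonicity and \eqref{eq:scale},
\[
\omega(0)+\omega(\tau r)\leq\left(2+\frac{r^2}{s_T^2}\right)\omega(\tau s_T)\leq\tau\left(\frac\Delta4+\frac H2r^2\right).
\]
So the trial is accepted. The momentum parameter never falls below this $\tau$, and the stage succeeds.

\emph{Step 3: counting the calls.} The initialization takes two calls. A stage has at most $3T+\log_2T+1\leq4T$ trials, and each calls the oracle at $y$ and $z$. So a stage costs at most $8T$ calls.

Let $P$ be the power of two in $[N,2N)$, and put $\varepsilon=16E_P$. We claim that every stage with $\Delta\geq\varepsilon$ satisfies
\begin{equation}\label{eq:stage}
T\leq P\qquad\text{and}\qquad\Delta<(2P/T)^2\varepsilon .
\end{equation}
If $T=1$, this follows from $\Delta\leq\omega(R)=E_1\leq P^2E_P$. If $T\geq2$, an earlier stage with parameter $T/2$ has failed. As $\Delta$ never increases, Step 2 gives $16E_P\leq\Delta<16E_{T/2}$. By Lemma \ref{lem:E}, $T/2<P$ and $E_{T/2}\leq(2P/T)^2E_P$. Since $T$ and $P$ are powers of two, \eqref{eq:stage} follows.

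Between consecutive stages with the same $T$, the value $\Delta$ is halved. By \eqref{eq:stage}, at most $2i+2$ stages have $T=2^{-i}P$ and $\Delta\geq\varepsilon$. So $\Delta<\varepsilon$ holds after at most
\[
2+\sum_{i\geq0}(2i+2)\cdot8\cdot2^{-i}P=2+64P<128N
\]
calls. From then on, $f(x)-f_*\leq16E_P+\omega(0)\leq17E_N$. If the method stops in line 2, then $f(x)-f_*\leq\omega(0)\leq E_N$. Finally, $17E_N\leq\frac{68}3V_N$ by Example \ref{ex:linear}.
\end{proof}

\begin{remark}
By Lemma \ref{lem:E} and Theorem \ref{th:rates}(i), the factor $128$ in the number of calls changes the risk by at most an absolute constant. One oracle usually satisfies \eqref{eq:model} for many triples $(\delta,L,q)$, and Theorem \ref{th:adaptive} holds with the best triple for each $N$. For $q>0$, the number $\Delta$ is a certified bound on the error and can serve as a stopping rule.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

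We determined the minimax risk of convex minimization with a $(\delta,L,q)$-model exactly, and gave a method that attains it. For $q\geq1$, the accelerated rate of \cite{Alkousa,NGN} has the right order, and we found the sharp constant for general models. For $q<1$, the optimal rate is \eqref{eq:new}, which has no error accumulation and no threshold at $q=2/3$. A single method achieves the optimal order without knowing $\delta,L,q$ or $N$.

Our lower bounds take the worst case over the dimension and the feasible set, so faster rates may be possible on a particular set. We also leave open the exact constant for affine models, and whether the input $R$ of Algorithm \ref{alg:adapt} can be removed without loss when $q<1$.

\begin{thebibliography}{99}

\bibitem{Alkousa}
M. Alkousa, F. Stonyakin, A. Gasnikov, A. Abdo, M. Alcheikh: Higher degree inexact model for optimization problems. arXiv:2405.16140, 2024.

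\bibitem{DGN}
O. Devolder, F. Glineur, Yu. Nesterov: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37--75, 2014.

\bibitem{DGNinter}
O. Devolder, F. Glineur, Yu. Nesterov: Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17, 2013.

\bibitem{Drori}
Y. Drori: The exact information-based complexity of smooth convex minimization. J. Complexity 39, 1--16, 2017.

\bibitem{DroriTeboulle}
Y. Drori, M. Teboulle: An optimal variant of Kelley's cutting-plane method. Math. Program. 160, 321--351, 2016.

\bibitem{GT}
A. Gasnikov, A. Tyurin: Fast gradient descent for convex minimization problems with an oracle producing a $(\delta,L)$-model of function at the requested point. Comput. Math. Math. Phys. 59(7), 1085--1097, 2019.

\bibitem{GN}
C. Guzm\'an, A. Nemirovski: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31(1), 1--14, 2015.

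\bibitem{KDG}
D. Kamzolov, P. Dvurechensky, A. Gasnikov: Universal intermediate gradient method for convex problems with inexact oracle. arXiv:1712.06036, 2017.

\bibitem{KimFessler}
D. Kim, J. A. Fessler: Optimized first-order methods for smooth convex minimization. Math. Program. 159, 81--107, 2016.

\bibitem{Kornilov}
N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky, A. Gasnikov: Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

\bibitem{Lan}
G. Lan: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 1--45, 2015.

\bibitem{NGN}
Y. Nabou, F. Glineur, I. Necoara: Proximal gradient methods with inexact oracle of degree $q$ for composite optimization. arXiv:2401.10624, 2024.

\bibitem{NY}
A. Nemirovski, D. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

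\bibitem{Nesterov1983}
Yu. Nesterov: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR 269, 543--547, 1983.

\bibitem{Nesterov2015}
Yu. Nesterov: Universal gradient methods for convex optimization problems. Math. Program. 152, 381--404, 2015.

\bibitem{Stonyakin}
F. Stonyakin, A. Tyurin, A. Gasnikov, P. Dvurechensky, A. Agafonov, D. Dvinskikh, M. Alkousa, D. Pasechnyuk, S. Artamonov, V. Piskunova: Inexact model: a framework for optimization and variational inequalities. Optim. Methods Softw. 36(6), 1155--1201, 2021.

\bibitem{WS}
B. Woodworth, N. Srebro: Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

\bibitem{ZollGrimmer}
A. Zoll, B. Grimmer: Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505, 2026.

\end{thebibliography}
\end{document}
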